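\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[shortlabels]{enumitem}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\newtheorem{assume}{Assumption}
\renewcommand{\theassume}{A.\arabic{assume}}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sy}{\mathbb{S}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Lline}{\Lambda^{\mathrm{line}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\|#1\|}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\re}{Re}

\title{Three Queries Versus Four: Exact Minimax Constants for\\
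Hessian Estimation with Common Random Numbers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{zhu} uses Stein's identity to estimate a Hessian from \emph{three} zeroth-order (ZO) queries, where second-order simultaneous perturbation stochastic approximation (\textsc{2SPSA}) uses \emph{four}. We determine what the saved query costs under common random numbers. Each of $K$ independent smooth sample functions on $\R^d$, $d\ge2$, may be queried $m$ times, and the sample Hessian has Frobenius variance at most $\sigma^2$. When first $K$ and then the smoothness bound tend to infinity, the minimax mean squared Frobenius error over all adaptive methods behaves as $\Lambda\sigma^2/K$. We find $\Lambda$ exactly for every $d$ and $m$. It is $d^2(d+3)/4$ for three queries and $d(d+1)/2$ for four. With feedback, the Stein estimator is within a factor $1+O(1/d)$ of the best three-query method, but that method loses a factor of about $d/2$ to four queries. For derivatives of any order $r\ge2$, we show that the constant is the same for all $r+1\le m\le 2r-1$ and drops by a factor of order $d^{\lfloor r/2\rfloor}$ at $m=2r$. Both values are computed exactly.
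\end{abstract}

\noindent\textbf{Keywords:} Hessian estimation; minimax lower bounds; common random numbers; gradient-free methods

\section{Introduction}

Second-order stochastic approximation (SA) minimizes a black-box loss
\begin{equation}\label{eq:setup}
f(x)=\E_{\omega\sim\mathbb P}[F(x,\omega)],\qquad x\in\R^d,
\end{equation}
by Newton-type steps, with a Hessian assembled from noisy ZO queries $F(x,\omega)$. We study the estimation step on its own. The target is
\[
T\equiv\nabla^r f(0),
\]
where the origin stands for any given point. Our main interest is the Hessian, $r=2$. Throughout, $d\ge2$ and $r\ge2$. We write $\Sy_j$ for the symmetric tensors of order $j$ on $\R^d$, with the Euclidean (Frobenius) norm $\norm{\cdot}$, and $D\equiv\dim\Sy_r=\binom{d+r-1}{r}$.

\subsection{Why Should a Fourth Query Matter?}\label{sect:why}

The main advantage that \citet{zhu} reports over \textsc{2SPSA} \citep{spall00} is economy: three queries in place of four, and one perturbation vector in place of two. It is natural to ask how accurate a three-query method can be made, and whether anything is lost by the economy.

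Suppose the queries share one $\omega$. A weighted sum of values that cancels the random affine part of $F(\cdot,\omega)$ needs affinely dependent points. Three such points are collinear, so they measure $u^\top\nabla^2F(0,\omega)u$ for some direction $u$. A random multiple of the identity in the sample Hessian disturbs every such measurement at full strength. Four points can lie on a circle, and then the same weights also cancel $\norm{x}^2$. We show that no adaptive or nonlinear method gets around this difference.

\subsection{Perspectives on Randomness and Data}\label{sect:data}

\paragraph{Independent Noise} If each query receives a fresh $\omega$, a method may regroup its queries into iterations as it likes. No information bound can then separate three queries per iteration from four. This is the case on which the theory of \citet{zhu} concentrates, and our results do not conflict with that theory.

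\paragraph{Common Random Numbers} In simulation one can reuse a seed, and in empirical risk minimization one can reuse a mini-batch. \citet[Sect.~2.2]{zhu} calls this the controllable noise scenario. Here the number $m$ of queries \emph{per sample} limits what can be learned. This is our setting.

\subsection{Prior Work on Hessian Estimation Using ZO Queries}\label{sect:prior}

After the four-query estimator of \citet{spall00}, three-query estimators were studied by \citet{bp}, \citet{rdsa}, \citet{bg} and \citet{zhu}, the last two through Stein's identity. \citet{spall09} introduced the feedback term that we use below. For noise-free values, \citet{fw} bound the leading variance of a $4k^2$-query estimator by $(d^2/k^2-1)\norm{\nabla^2f}^2$. \citet{qiu} optimize the baseline of the Gaussian estimator, and \citet{pachal} lower its bias with more queries along one direction. These works analyze particular estimators or families of estimators.

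Lower bounds for gradient estimation under independent noise appear in \citet{lam} and \citet{ah}. Under common random numbers, \citet{duchi} find optimal rates for convex optimization with two queries per sample. We know of no earlier lower bound that separates three from four queries for Hessian estimation, and of no exact minimax constant for this problem.

Our tools are classical. We use the van Trees inequality \citep{gl} and the duality of optimal design \citep{puk}. The rank argument in Lemma~\ref{lem:dual} is a form of the catalecticant bound \citep{ik}, and is close to the least interpolation spaces of \citet{dbr}. The counts $r+1$ on a line and $2r$ on a conic are familiar from Cayley--Bacharach theory \citep{egh}. Differentiation by roots of unity goes back to \citet{lm}.

\paragraph{Budget and Optimality Notion} The budget is $K$ samples with at most $m$ queries each. The \emph{minimax constant} $\Lambda_r(d,m)$ is the coefficient of $\sigma^2/K$ in the minimax mean squared error as $K\to\infty$, in the worst case over all finite smoothness bounds. Here $\sigma^2$ bounds the variance of $\nabla^rF(0,\omega)$. The precise definition is in Sect.~\ref{sect:assume}.

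\subsection{Overview and Contribution}

Sect.~\ref{sect:motivation} describes the estimators, Sect.~\ref{sect:theory} states the bounds, and Sect.~\ref{sect:numerical} evaluates them. Sect.~\ref{sect:summary} concludes, and Appendix~\ref{app} contains all proofs. Under common random numbers we obtain the following.

\begin{enumerate}[1)]
\item The Hessian constant is determined for all $d$ and $m$ (Theorems~\ref{thm:order} and~\ref{thm:hessian}). In particular,
\begin{equation}\label{eq:headline}
\Lambda_2(d,3)=\frac{d^2(d+3)}4,\qquad \Lambda_2(d,4)=\frac{d(d+1)}2 .
\end{equation}
Four queries are better in every dimension $d\ge2$, even at an equal total number of queries.
\item With feedback, the Stein estimator and \textsc{2SPSA} are each within a factor $1+O(1/d)$ of the constant for their own number of queries (Proposition~\ref{prop:compare}).
\item If each sample is queried along a single line through the target point, no fixed number of queries improves on $\Lambda_2(d,3)$. So the second perturbation vector is needed as well (Theorem~\ref{thm:order}).
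\item For order $r$, the rate $1/K$ needs $r+1$ queries, but the dimension factor $d^r$ needs $2r$ (Theorem~\ref{thm:order}).
\item The gap between $d^3$ and $d^2$ already appears at finite $K$, with a smoothness bound that is an absolute multiple of $\sigma$ (Theorem~\ref{thm:finite}).
\end{enumerate}

\section{Motivation, Description, and Implementation}\label{sect:motivation}

\subsection{Lines and Ellipses Motivate Our Estimators}

Our upper bounds use estimators of the following form. The lower bounds assume no form.

\begin{defn}\label{def:stencil}
An \emph{$m$-point stencil} is a random list of $m$ pairs $(x_l,W_l)\in\R^d\times\Sy_r$ such that
\begin{enumerate}[i)]
\item $\sum_l p(x_l)W_l=0$ for every polynomial $p$ of degree less than $r$;
\item the random operator $\cL A\equiv\frac1{r!}\sum_l\ip{A}{x_l^{\otimes r}}W_l$ on $\Sy_r$ has mean $\Id$;
\item $\E(\sum_l\norm{W_l}\norm{x_l}^{r+1})^2$ and $\Lambda\equiv\max_{\norm A=1}\E\norm{\cL A}^2$ are finite.
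\end{enumerate}
We call $\Lambda$ the \emph{variance factor} of the stencil. By ii), $\Lambda\ge1$.
\end{defn}

Let $h_n=\binom{d+n-1}{n}-\binom{d+n-3}{n-2}$ be the dimension of the space of homogeneous harmonic polynomials of degree $n$; the second term is zero for $n<2$. Put $J=\lfloor r/2\rfloor$ and
\begin{equation}\label{eq:mu}
\mu_j=\frac{r!}{2^j\,j!\,\prod_{i=0}^{r-j-1}(d+2i)}\quad(0\le j\le J),\qquad
\Lline=\mu_J\sum_{j=0}^J\frac{h_{r-2j}}{\mu_j}.
\end{equation}
For $r=2$ we have $\mu_0=2/[d(d+2)]$, $\mu_1=1/d$ and $\Lline=d^2(d+3)/4$.

\begin{lem}[Line Stencil]\label{lem:line}
Let $u$ be uniform on the unit sphere, $U=u^{\otimes r}$, and $SA=\E[\ip AU U]$. The operator $S$ has eigenvalues $\mu_0<\dots<\mu_J$, and $\mu_j$ has multiplicity $h_{r-2j}$. For every unit $u$, $\norm{S^{-1}U}^2=\tr S^{-1}$. The pairs
\[
x_l=(l-r/2)u,\qquad W_l=(-1)^{r-l}\tbinom rl S^{-1}U,\qquad 0\le l\le r,
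\]
form an $(r+1)$-point stencil with variance factor $\Lline=\mu_J\tr S^{-1}$.
\end{lem}

The line stencil is inefficient because $S$ is far from a multiple of the identity. A \emph{complex} direction removes this defect, and it can be realized by real points on an ellipse.

\begin{lem}[Ellipse Stencil]\label{lem:ellipse}
For a unit vector $z=u+\mathrm iv\in\mathbb C^d$, let $G=\re(z^{\otimes r})$. Draw $z$ with density $2\norm G^2$ relative to the uniform law on the unit sphere. The pairs
\[
x_l=u\cos\frac{\pi l}r+v\sin\frac{\pi l}r,\qquad
W_l=(-1)^l\,2^{r-2}(r-1)!\,\frac{D\,G}{\norm G^2},\qquad 0\le l<2r,
\]
form a $2r$-point stencil with variance factor $D$.
\end{lem}

\subsection{Algorithmic Form}

At step $k\ge0$, draw an independent copy of the stencil, with operator $\cL_k$, and take a new sample $\omega_k$. Starting from $\overline T_0=0$, set
\begin{equation}\label{eq:algo}
\hat T_k=c_k^{-r}\sum_l F(c_kx_{k,l},\omega_k)\,W_{k,l},\qquad
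\overline T_{k+1}=\overline T_k+\frac{\hat T_k-\cL_k\overline T_k}{k+\Lambda}.
\end{equation}
The averaging recursion of \citet{zhu} subtracts $\overline T_k$. Subtracting $\cL_k\overline T_k$ is the feedback idea of \citet{spall09}, and it needs no further queries. For $r=2$ the ellipse stencil gives
\begin{equation}\label{eq:four}
\hat T=\frac{d(d+1)}2\cdot
\frac{F(cu,\omega)+F(-cu,\omega)-F(cv,\omega)-F(-cv,\omega)}{c^2}\cdot
\frac{uu^\top-vv^\top}{\norm{uu^\top-vv^\top}^2}.
\end{equation}

\subsection{Implementation Aspects}

\paragraph{Sampling} Draw $z$ uniformly and accept it with probability $\norm G^2=\frac12[1+\re((z^\top z)^r)]$. This takes two trials on average and no queries.

\paragraph{Differencing stepsize} Any positive $c_k=o(k^{-1/2})$ will do, since a small stepsize does not amplify shared smooth noise. We assume exact arithmetic.

\subsection{Notation Conventions}

\paragraph{Operators} $P_V$ is the orthogonal projection onto a subspace $V$, and $B\succ0$ means that $B$ is symmetric and positive definite. The $d\times d$ identity matrix is $I$, and $\norm\cdot_*$ is the nuclear norm.

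\paragraph{Contractions} For $M\in\Sy_{i+j}$ and $C\in\Sy_j$, the tensor $M[C]\in\Sy_i$ is obtained by contracting $j$ indices. For a subspace $V\subseteq\Sy_r$, let
\begin{equation}\label{eq:cost}
V_j=\spn\{M[C]:M\in V,\ C\in\Sy_{r-j}\}\subseteq\Sy_j,\qquad \cost(V)=\sum_{j=0}^r\dim V_j .
\end{equation}
If $V$ is viewed as a space of polynomials, $\cost(V)$ is the dimension of the span of all their partial derivatives.

\section{Minimax Theory}\label{sect:theory}

\subsection{Model Assumptions}\label{sect:assume}

\begin{assume}[Smooth Samples]\label{a:smooth}
$F$ is measurable, each $F(\cdot,\omega)$ is $r+1$ times continuously differentiable, and
\[
\max_{0\le j\le r}\E\norm{\nabla^jF(0,\omega)}^2\le L^2,\qquad
\E\sup_{x\in\R^d,\ \norm u=1}\ip{\nabla^{r+1}F(x,\omega)}{u^{\otimes(r+1)}}^2\le L^2 .
\]
\end{assume}

\begin{assume}[Noise Level]\label{a:noise}
$\E\norm{\nabla^rF(0,\omega)-T}^2\le\sigma^2$.
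\end{assume}

\begin{assume}[ZO Queries]\label{a:query}
There are $K$ independent samples $\omega_k\sim\mathbb P$. A method repeatedly chooses an index $k$ and a point $x\in\R^d$, and observes only $F(x,\omega_k)$. Each index is used at most $m$ times. The choices and the output $\hat T$ are measurable functions of the past observations and an independent random seed.
\end{assume}

Define
\[
\cR_K(m,\sigma,L)=\inf\sup\E\norm{\hat T-T}^2,
\]
with the infimum over methods obeying \ref{a:query} and the supremum over instances obeying \ref{a:smooth}--\ref{a:noise}. We write $\Lambda_r(d,m)=\Lambda$ when, for every $\sigma>0$,
\begin{equation}\label{eq:constant}
\sup_{L<\infty}\liminf_{K\to\infty}K\cR_K(m,\sigma,L)=\sup_{L<\infty}\limsup_{K\to\infty}K\cR_K(m,\sigma,L)=\Lambda\sigma^2 .
\end{equation}

\paragraph{Comments on assumptions} By \ref{a:smooth} and dominated convergence, $T=\E\nabla^rF(0,\omega)$. Averaging the sample derivatives, if they could be observed, would have worst-case risk $\sigma^2/K$. So $\Lambda$ is the price of seeing only $m$ values. The supremum over $L$ makes $\Lambda\sigma^2$ the best leading term that can be promised from $\sigma$ alone. Assumption~\ref{a:query} permits distant queries, adaptation within a sample, and returns to earlier samples.

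\subsection{Attainable Risk and Information Bounds}

\begin{lem}[Risk of a Stencil]\label{lem:upper}
Run \eqref{eq:algo} with a stencil of variance factor $\Lambda$ and $c_k=o(k^{-1/2})$. For all $\sigma$ and $L$,
\[
\limsup_{K\to\infty}\ K\sup\E\norm{\overline T_K-T}^2\le\Lambda\sigma^2,
\]
where the supremum is over instances obeying \ref{a:smooth}--\ref{a:noise}.
\end{lem}

The hard instances are Gaussian polynomials with a cutoff. Fix a smooth $\chi:\R\to[0,1]$ that equals one near $0$ and vanishes on $[1,\infty)$. For a degree $n\ge r$, let $\phi(x)=(x^{\otimes j}/j!)_{j\le n}\in\Sy_0\oplus\dots\oplus\Sy_n$, and let
\begin{equation}\label{eq:hard}
F(x,Y)=\chi(\norm x^2)\ip{\phi(x)}Y .
\end{equation}
Here $Y$ is Gaussian with covariance $\Gamma=\mathrm{diag}(\Gamma_0,\dots,\Gamma_n)\succ0$. Its mean is $A$ in block $r$, with $\norm A\le\delta$, and zero elsewhere. Then $T=A$, and \ref{a:noise} holds with $\sigma^2=\tr\Gamma_r$. On the unit ball, the directional derivatives of $\chi(\norm x^2)$ and $\phi(x)$ have bounds that do not depend on $d$. So \ref{a:smooth} holds with
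\begin{equation}\label{eq:L}
L=C(r,n)\,(\delta^2+\tr\Gamma)^{1/2}.
\end{equation}
Call $\psi_1,\dots,\psi_p$ an \emph{$m$-point family} if $\ip{\psi_a}{\Gamma\psi_b}=\mathbf 1_{a=b}$ and all $\psi_a$ lie in the span of $\phi(x_1),\dots,\phi(x_m)$, for some $x_1,\dots,x_m$ in the unit ball. Write $\psi^{(j)}$ for block $j$ of $\psi$.

\begin{lem}[Adaptive Information Bound]\label{lem:info}
Let $B\succ0$ act on $\Sy_r$, and let $\cI_\Gamma$ be the supremum of $\sum_a\norm{B\psi_a^{(r)}}^2$ over $m$-point families. On the instances \eqref{eq:hard}, every method obeying \ref{a:query} satisfies
\[
\sup_{\norm A\le\delta}\E\norm{\hat T-A}^2\ge\frac{(\tr B)^2}{K\cI_\Gamma+\pi^2D\tr(B^2)/\delta^2}.
\]
\end{lem}

The next lemma replaces point configurations by subspaces. It covers nearly collinear and nearly coincident points, which the informal argument of Sect.~\ref{sect:why} ignores.

\begin{lem}[What $m$ Queries Can Measure]\label{lem:dual}
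Let $B,\Sigma\succ0$ act on $\Sy_r$. For a subspace $V$, put $\cI(V)=\sum_b\norm{BQ_b}^2$, where $(Q_b)$ is any basis of $V$ that is orthonormal for $\ip\cdot{\Sigma\,\cdot}$. Then, with $1/0=\infty$,
\begin{equation}\label{eq:dual}
\sup_L\liminf_{K\to\infty}K\cR_K(m,\sigma,L)\ \ge\ \frac{\sigma^2(\tr B)^2}{\tr\Sigma\cdot\sup\{\cI(V):\cost(V)\le m\}} .
\end{equation}
For $B=\Sigma=\Id$, the right-hand side is $\sigma^2D/\max\{\dim V:\cost(V)\le m\}$.
\end{lem}

\subsection{Exact Constants}

\begin{thm}[Threshold at $2r$ Queries]\label{thm:order}
Let $d,r\ge2$. Under \ref{a:smooth}--\ref{a:query},
\[
\Lambda_r(d,m)=\begin{cases}\infty,& m\le r,\\ \Lline,& r+1\le m\le 2r-1,\\ D,& m=2r.\end{cases}
\]
For fixed $r$, $\Lline/D\sim(d/2)^J/J!$ as $d\to\infty$. For $m>2r$, both suprema in \eqref{eq:constant} lie between $\sigma^2D/(m-2r+1)$ and $\sigma^2D$. If the queries to each sample must lie on a line through the origin, which may change with the sample, the constant is $\Lline$ for every $m\ge r+1$.
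\end{thm}

Taking $r=2$ gives \eqref{eq:headline}. For the Hessian we can also settle every larger $m$.

\begin{thm}[Hessian Constant for Every $m$]\label{thm:hessian}
Let $r=2$ and $d\ge2$, and assume \ref{a:smooth}--\ref{a:query}. For $m\ge\binom{d+2}2$, $\Lambda_2(d,m)=1$. For $3\le m<\binom{d+2}2$, let $s\ge1$ be the least integer with $m\le\binom{s+2}2$, and let $q=m-1-s$.
\begin{enumerate}[i)]
\item If $m<\binom{s+2}2$, then $\Lambda_2(d,m)=d(d+1)/(2q)$.
\item If $m=\binom{s+2}2$, put $N=D-1$ and $\nu=(d-s)/s$. Then $\Lambda_2(d,m)$ is the unique root $\Lambda>1$ of
\begin{equation}\label{eq:root}
\sqrt{(q-1)(N-\nu)\Lambda}+\sqrt{\nu(\Lambda-1)}=N .
\end{equation}
\end{enumerate}
For fixed $m\ge5$, the ratio $\Lambda_2(d,m)/\Lambda_2(d,m-1)$ tends to one as $d\to\infty$ if and only if $m$ is a triangular number.
\end{thm}

So three is the first of the exceptional values $3,6,10,\dots$. At these values, the one new measurement that the last query provides is exposed to noise in the trace.

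\begin{rem}[Hessian at the Minimizer]
Let $r=2$, and add a known, sufficiently large multiple of $\norm x^2$ to \eqref{eq:hard}. This changes $L$, but neither $\sigma$ nor the information. Every hard loss is then strongly convex, has minimizer $0$, and has a bounded Lipschitz third derivative. Hence the Hessian lower bounds in Theorems~\ref{thm:order}--\ref{thm:hessian} also hold for the Hessian at the minimizer, which is the target in \citet{zhu}, even if the minimizer is known.
\end{rem}

\subsection{Finite-Sample Separation}

\begin{thm}[Uniformity in the Dimension]\label{thm:finite}
There is an absolute constant $C_0$ with the following property. Let $r=2$, $d\ge2$, $K\ge1$, $\lambda\ge1$ and $L=C_0\lambda\sigma$. With $\Lline=d^2(d+3)/4$,
\[
\cR_K(3,\sigma,L)\ge\frac{\Lline\sigma^2}{(1+7/\lambda)^2K+15\Lline/\lambda^2},\qquad
\cR_K(4,\sigma,L)\le\frac{d(d+1)L^2}{2K}.
\]
\end{thm}

Take $\lambda=1$ and $\epsilon\le1/5$. A risk of $\epsilon^2\sigma^2$ then needs $\Omega(d^3/\epsilon^2)$ samples with three queries, while $O(d^2/\epsilon^2)$ samples suffice with four.

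\subsection{Comparison with the Stein Estimator and \textsc{2SPSA}}

The three-query estimator of \citet{zhu} is a stencil on the points $0,\pm u$, with $u$ standard normal. Symmetrized \textsc{2SPSA} with equal stepsizes is a stencil on the points $\pm\Delta$ and $\pm\Delta+\tilde\Delta$, with independent Rademacher vectors $\Delta,\tilde\Delta$. Their operators are
\[
\cL^{\mathrm{Stein}}A=\tfrac12(u^\top Au)(uu^\top-I),\qquad
\cL^{\mathrm{2SPSA}}A=\tfrac12(\Delta^\top A\tilde\Delta)(\Delta\tilde\Delta^\top+\tilde\Delta\Delta^\top).
\]

\begin{prop}\label{prop:compare}
For $d\ge2$, these two stencils have the variance factors in Table~\ref{tab:compare}.
\end{prop}

\begin{table}[htbp]
\centering
\begin{tabular}{|l||c|c|c|c|}\hline
 & Queries & Variance factor & Minimax constant & Ratio\\ \hline\hline
Stein & 3 & $(d+2)(d^2+9d+16)/4$ & $d^2(d+3)/4$ & $1+8/d+O(d^{-2})$\\
\textsc{2SPSA} & 4 & $(d^2+3d-2)/2$ & $d(d+1)/2$ & $1+2/d+O(d^{-2})$\\ \hline
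\end{tabular}
\caption{The two estimators against the best method with the same number of queries per sample.}
\label{tab:compare}
\end{table}

\citet{zhu} proposes other perturbation laws and importance sampling as future work. In our setting, once feedback is used, such changes can improve the worst-case three-query constant only by a factor $1+O(1/d)$. A fourth query improves it by a factor of about $d/2$.

\begin{rem}[Source of the Gap]
For $r=2$ and traceless $A$, the line stencil has $\E\norm{\cL A}^2=\mu_0\tr(S^{-1})\norm A^2$, and $\mu_0\tr S^{-1}\sim d^2/2$. The gap therefore comes from fluctuations of the trace of the sample Hessian. Multiplicative noise on a well-conditioned convex loss is a simple case in which they dominate.
\end{rem}

\section{Numerical Illustration}\label{sect:numerical}

Table~\ref{tab:num} evaluates our formulas in the two dimensions used in the experiments of \citet{zhu}. No simulation is involved. At an equal total number of queries, the relevant ratio is
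\[
\frac{3\Lambda_2(d,3)}{4\Lambda_2(d,4)}=\frac{3d(d+3)}{8(d+1)} .
\]
It increases with $d$, and is $1.25$ for $d=2$, about $8.2$ for $d=20$, and about $26$ for $d=68$.

\begin{table}[htbp]
\centering
\begin{tabular}{|c||c|c||c|c|c|c|c|}\hline
$d$ & Stein & \textsc{2SPSA} & $m=3$ & $m=4$ & $m=5$ & $m=6$ & $m=7$\\ \hline\hline
20 & 3278 & 229 & 2300 & 210 & 105 & $\approx82.7$ & 70\\
68 & 91910 & 2413 & 82076 & 2346 & 1173 & $\approx1011$ & 782\\ \hline
\end{tabular}
\caption{Variance factors (left) and minimax constants $\Lambda_2(d,m)$ (right).}
\label{tab:num}
\end{table}

\section{Summary and Concluding Remarks}\label{sect:summary}

Under common random numbers, the Stein estimator with feedback is close to the best that three queries allow in high dimension. A substantial worst-case improvement needs a fourth query and a second direction. The estimator \eqref{eq:four}, used in \eqref{eq:algo}, then attains the minimax constant.

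Our results concern Frobenius error at a given point, and they are not lower bounds on optimization error. Open questions include (i) the exact constant for $r\ge3$ and $m>2r$; (ii) the exact constant at a fixed ratio $L/\sigma$; and (iii) the corresponding constants in spectral norm.

\appendix
\section{Supplementary Proofs}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:line}]
Let $\Phi$ send $A\in\Sy_r$ to the function $u\mapsto\ip A{u^{\otimes r}}$ in $L^2$ of the sphere. This map is injective, and its range is the sum of the spaces of spherical harmonics of degrees $r-2j$, $0\le j\le J$. We have $S=\Phi^*\Phi$, while $\Phi\Phi^*$ has integral kernel $\ip uv^r$.

Let $p$ be harmonic and homogeneous of degree $r-2j$, let $g$ be standard normal, and let $\norm v=1$. By the mean value property,
\[
\E[p(g)e^{t\ip gv}]=e^{t^2/2}\,\E\,p(g+tv)=e^{t^2/2}t^{r-2j}p(v).
\]
Comparing coefficients of $t^r$ gives $\E[p(g)\ip gv^r]=r!\,p(v)/(2^jj!)$. Dividing by $\E\norm g^{2(r-j)}=\prod_{i<r-j}(d+2i)$ gives $\Phi\Phi^*p=\mu_jp$. For $j<J$,
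\[
\frac{\mu_{j+1}}{\mu_j}=\frac{d+2(r-j-1)}{2(j+1)}>1 .
\]

The operator $S$ commutes with the orthogonal group. So $\norm{S^{-1}U}^2$ does not depend on $u$, and it equals its mean $\tr S^{-1}$. The stencil is an $r$th difference along $u$. It therefore annihilates polynomials of degree below $r$, and $\cL A=\ip AU S^{-1}U$. Hence $\E\cL=\Id$ and $\E\norm{\cL A}^2=\ip A{SA}\tr S^{-1}$. The points and weights are bounded.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ellipse}]
With $\zeta=e^{\mathrm i\pi/r}$ we have $x_l=(\zeta^{-l}z+\zeta^l\bar z)/2$. For $|n|\le r$, the sum $\sum_{l<2r}(-1)^l\zeta^{nl}$ is $2r$ if $n=\pm r$ and zero otherwise. Expanding the tensor powers shows that $\sum_l(-1)^lx_l^{\otimes j}$ vanishes for $j<r$ and equals $r2^{2-r}G$ for $j=r$. So Definition~\ref{def:stencil} i) holds, and $\cL A=D\ip AG G/\norm G^2$.

Let $\E_0$ refer to uniform $z$, and extend $\ip\cdot\cdot$ bilinearly. Phase invariance gives $\E_0\ip A{z^{\otimes r}}^2=0$. For a standard complex normal vector $g$, Wick's formula gives $\E|\ip A{g^{\otimes r}}|^2=r!\norm A^2$. By homogeneity, $\E_0|\ip A{z^{\otimes r}}|^2$ is a constant multiple of $\norm A^2$. Summing over an orthonormal basis of $\Sy_r$ shows that the constant is $1/D$. Therefore
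\[
\E_0\ip AG^2=\norm A^2/(2D),\qquad \E_0\norm G^2=1/2 .
\]
Under the density $2\norm G^2$ we obtain
\[
\E\cL A=2D\,\E_0[\ip AG G]=A,\qquad \E\norm{\cL A}^2=2D^2\,\E_0\ip AG^2=D\norm A^2 .
\]
The moment condition holds because $\norm{x_l}\le1$ and $\E\norm G^{-2}\le2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:upper}]
Let $Z_k=\nabla^rF(0,\omega_k)-T$. By Taylor's theorem, \ref{a:smooth} and Definition~\ref{def:stencil},
\begin{equation}\label{eq:taylor}
\hat T_k=\cL_k(T+Z_k)+\beta_k,\qquad (\E\norm{\beta_k}^2)^{1/2}\le CLc_k,
\end{equation}
where $C$ depends only on the stencil. The error $\varepsilon_k=\overline T_k-T$ satisfies
\[
(k+\Lambda)\varepsilon_{k+1}=(k+\Lambda-1)\varepsilon_k+\xi_k+\beta_k,\qquad
\xi_k=(\Id-\cL_k)\varepsilon_k+\cL_kZ_k .
\]
Let $v_k$ be the supremum of $\E\norm{\varepsilon_k}^2$ over the instances; it is finite by induction. The variables $\cL_k$ and $Z_k$ are independent of each other and of the past, with means $\Id$ and $0$. So the $\xi_k$ are martingale differences, and $\E\norm{\xi_k}^2\le\Lambda(\sigma^2+v_k)$. Sum over $k<K$, and use $\norm{\varepsilon_0}\le L$ and $\sum_{k<K}c_k=o(\sqrt K)$. This gives
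\begin{equation}\label{eq:rec}
\sqrt{Kv_K}\le\Big[\Lambda\sigma^2+\frac\Lambda K\sum_{k<K}v_k\Big]^{1/2}+o(1).
\end{equation}
In particular $v_K\le1+\frac12\max_{k<K}v_k$ for large $K$, so $(v_k)$ is bounded. Then \eqref{eq:rec} gives $v_K\to0$, and a second use of \eqref{eq:rec} gives the claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:info}]
Queries outside the unit ball return zero. For a query inside it, we may reveal $\ip{\phi(x)}{Y_k}$. Apply Gram--Schmidt in the inner product $\ip\cdot{\Gamma\,\cdot}$ to the vectors $\phi(x)$, separately for each sample and in the order of the queries. Query $t$ is then either redundant or equivalent to observing $y_t=\ip{\psi_t}{Y_k}$. The vector $\psi_t$ is determined by the past and the seed, and the vectors used on any one sample form an $m$-point family. Put $M_t=\psi_t^{(r)}$. For an outside, redundant or unused query, put $M_t=0$ and let $y_t$ be an independent standard normal variable. There are now exactly $mK$ observations.

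Write $Y_k=\E Y+\Gamma^{1/2}g_k$ and stack the $g_k$. The informative observations are, up to their means, successive projections of this standard normal vector on orthonormal directions, each chosen from the past. Hence, given the past and the seed, $y_t$ is normal with mean $\ip{M_t}A$ and variance one. The likelihood $p_A(y)$ is the product of these normal densities, and
\[
\nabla_A\log p_A(y)=\sum_t(y_t-\ip{M_t}A)M_t
\]
is a sum of martingale differences. The $M_t$ are bounded, because $\Gamma_r\succ0$.

In an orthonormal basis, give the coordinates of $A$ independent densities $\tau^{-1}\cos^2(\pi a/(2\tau))$ on $[-\tau,\tau]$, with $\tau=\delta/\sqrt D$. This prior $\varpi$ is supported in $\{\norm A\le\delta\}$, and its Fisher information is $(\pi^2D/\delta^2)\Id$. Let $\Xi=\nabla_A\log[\varpi(A)p_A(y)]$. We may assume that the Bayes risk is finite. Since $\varpi$ vanishes on the boundary of its support, integration by parts in $A$ gives $\E\ip{\hat T-A}{B\Xi}=\tr B$. By orthogonality of martingale differences,
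\[
\E\norm{B\Xi}^2=\frac{\pi^2D\tr(B^2)}{\delta^2}+\E\sum_t\norm{BM_t}^2\le\frac{\pi^2D\tr(B^2)}{\delta^2}+K\cI_\Gamma .
\]
The Cauchy--Schwarz inequality finishes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:dual}]
The right-hand side of \eqref{eq:dual} is unchanged by scaling $\Sigma$, so let $\tr\Sigma=\sigma^2$. Use \eqref{eq:hard} with $n=2r$, $\delta=1$, $\Gamma_r=\Sigma$, and $\Gamma_j=\lambda^2\Id$ for $j\ne r$. By \eqref{eq:L} and Lemma~\ref{lem:info}, the left-hand side of \eqref{eq:dual} is at least $(\tr B)^2/\cI_\Gamma$ for every $\lambda$. It suffices to show that
\begin{equation}\label{eq:limit}
\limsup_{\lambda\to\infty}\cI_\Gamma\le\sup\{\cI(V):\cost(V)\le m\}.
\end{equation}
Choose a sequence $\lambda\to\infty$ and $m$-point families along which the left-hand side is attained in the limit. We have $\norm{\psi_a^{(j)}}\le1/\lambda$ for $j\ne r$, and $\psi_a^{(r)}$ is bounded. Passing to a subsequence, the families have a common size $p$, and $\psi_a^{(r)}\to M_a$. Let $V=\spn\{M_a\}$.

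\emph{The cost of $V$ is at most $m$.} For a family with $\psi_a=\sum_l\alpha_{al}\phi(x_l)$, define a linear map $\Psi$ on $\Sy_0\oplus\dots\oplus\Sy_r$ by
\[
\Psi(C_0,\dots,C_r)_{a,i}=\sum_{j=0}^r(i+j)!\,\psi_a^{(i+j)}[C_j]
=\sum_{l=1}^m\alpha_{al}\,x_l^{\otimes i}\sum_{j=0}^r\ip{C_j}{x_l^{\otimes j}},
\]
for $1\le a\le p$ and $0\le i\le r$. The last expression shows that $\Psi$ factors through $\R^m$, so its rank is at most $m$. The first expression shows that $\Psi$ converges, along our sequence, to the map with components $r!\,M_a[C_{r-i}]$. Rank cannot increase in a limit. The limit is, up to the factor $r!$, the direct sum over $j$ of the maps $\Sy_j\ni C\mapsto(M_a[C])_a$. Since $\ip{M_a[C]}{C'}=\ip{M_a[C']}C$ for $C'\in\Sy_{r-j}$, the $j$th map has kernel $V_j^\perp$ and rank $\dim V_j$. Hence $\cost(V)\le m$.

\emph{The limiting information is at most $\cI(V)$.} Since $\Gamma$ is block diagonal and positive, the Gram matrix $[\ip{M_a}{\Sigma M_{a'}}]$ is at most the identity. Write $M_a=\sum_b\Theta_{ab}Q_b$ in a $\Sigma$-orthonormal basis of $V$. This Gram matrix is $\Theta\Theta^\top$, so $\Theta^\top\Theta$ is also at most the identity. Thus
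\[
\sum_a\norm{BM_a}^2=\tr\big(\Theta^\top\Theta\,[\ip{BQ_b}{BQ_{b'}}]\big)\le\cI(V).
\]
This proves \eqref{eq:limit}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:order}]
We first show that every nonzero subspace $V\subseteq\Sy_r$ satisfies
\begin{equation}\label{eq:dich}
\text{either}\quad V=\spn\{u^{\otimes r}\}\text{ for some $u$ and }\cost(V)=r+1,\quad\text{or}\quad\cost(V)\ge2r-1+\dim V .
\end{equation}
Each $M\in V$ vanishes when one of its arguments is orthogonal to $V_1$. So $M$ is a tensor over $V_1$, and $\dim V_1=1$ gives the first case.

Let $\dim V_1\ge2$. All $V_j$ are nonzero. Suppose that $V_j=\spn\{Q\}$ for some $1\le j\le r-1$, and take a nonzero $M\in V_{j+1}$. There is $u\ne0$ with $M[v]=\ip uvQ$ for all $v\in\R^d$. By symmetry, $M$ vanishes when any argument is orthogonal to $u$. So $M$ is a multiple of $u^{\otimes(j+1)}$, and $Q$ is a multiple of $u^{\otimes j}$. But $V_1$ is spanned by contractions of $V_j$, so $\dim V_1=1$, a contradiction. Hence $\cost(V)\ge1+2(r-1)+\dim V$, which proves \eqref{eq:dich}.

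\emph{Case $m\le r$.} Only $V=\{0\}$ has cost at most $m$, so the bound \eqref{eq:dual} is infinite.

\emph{Case $r+1\le m\le2r-1$.} Lemmas~\ref{lem:line} and~\ref{lem:upper} give the upper bound. By \eqref{eq:dich}, each nonzero $V$ of cost at most $m$ is spanned by some $U=u^{\otimes r}$ with $\norm u=1$. Let $\Pi$ project onto the top eigenspace of $S$. Take $B=S^{-1}$ and $\Sigma=\Pi+\eta\,\Id$ with $\eta>0$. By rotation invariance, $\norm{\Pi U}^2=\tr(\Pi S)=\mu_J\tr\Pi$. So $\cI(V)=\tr S^{-1}/(\mu_J\tr\Pi+\eta)$, and the bound \eqref{eq:dual} is
\[
\sigma^2\tr S^{-1}\,\frac{\mu_J\tr\Pi+\eta}{\tr\Pi+\eta D}\ \longrightarrow\ \sigma^2\Lline\qquad(\eta\to0).
\]

\emph{Case $m\ge2r$.} By \eqref{eq:dich}, $\cost(V)\le m$ forces $\dim V\le m-2r+1$. Lemma~\ref{lem:dual} gives the lower bound $\sigma^2D/(m-2r+1)$, and Lemmas~\ref{lem:ellipse} and~\ref{lem:upper} give the upper bound $\sigma^2D$. They agree at $m=2r$.

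\emph{Queries on a line.} For such methods, the proof of Lemma~\ref{lem:info} involves only families in which all $\psi_a^{(r)}$ are multiples of one $u^{\otimes r}$ with $\norm u=1$. This property passes to the limit in Lemma~\ref{lem:dual}. So the second case applies for every $m\ge r+1$.

\emph{Large $d$.} By \eqref{eq:mu}, $h_{r-2j}/\mu_j$ has order $d^{2r-3j}$, so the term $j=0$ dominates. Also $h_r\sim D$ and $\mu_J/\mu_0\sim(d/2)^J/J!$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hessian}]
Let $e=I/\sqrt d$ and $N=D-1$. Let $P_e$ and $P_0$ project onto $\spn\{e\}$ and onto the traceless matrices. The orthogonal group acts on $\Sy_2$ by conjugation. It fixes only the multiples of $e$, and it is irreducible on the traceless matrices. So the average of a symmetric operator $Q$ on $\Sy_2$ over a uniformly random orthogonal transformation is
\begin{equation}\label{eq:avg}
\ip e{Qe}P_e+\frac{\tr Q-\ip e{Qe}}N\,P_0 .
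\end{equation}

\emph{Step 1: stencils from point sets.} For $X=\{x_1,\dots,x_m\}\subset\R^s\subseteq\R^d$, let
\[
V(X)=\Big\{\tfrac12\sum_l\alpha_lx_lx_l^\top:\ \sum_l\alpha_l=0,\ \sum_l\alpha_lx_l=0\Big\}.
\]
Every operator with $\cL=\cL P_{V(X)}$ comes from weights on $X$ that annihilate affine functions. Indeed, take an orthonormal basis $Q_b=\frac12\sum_l\alpha_{bl}x_lx_l^\top$ of $V(X)$, and put $W_l=\sum_b\alpha_{bl}\cL Q_b$.

Let $\phi(x)=(1,x,xx^\top/2)$. If $X$ affinely spans $\R^s$ and the $\phi(x_l)$ are linearly independent, then $\dim V(X)=m-1-s$. The vectors $\phi(x)$, $x\in\R^s$, span a space of dimension $\binom{s+2}2$. So with $\binom{s+2}2$ points we can make $V(X)$ the space of all symmetric matrices on $\R^s$. For $s=d$ this realizes $\cL=\Id$, with variance factor one. Lemma~\ref{lem:dual} gives the matching bound, because $\dim V\le D$. This settles $m\ge\binom{d+2}2$.

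\emph{Step 2: counting.} Let $m$, $s$ and $q$ be as in the theorem. If $V\ne\{0\}$ has cost at most $m$ and $s'=\dim V_1$, then
\begin{equation}\label{eq:count}
\dim V\le\min\Big\{m-1-s',\ \tbinom{s'+1}2\Big\}\le q .
\end{equation}
The last inequality is clear for $s'\ge s$. For $s'<s$ it follows from $m>\binom{s+1}2$, which gives $q\ge\binom s2$. By Lemma~\ref{lem:dual}, both suprema in \eqref{eq:constant} are at least $\sigma^2D/q$.

\emph{Step 3: part i).} Here $2\le s\le d$, $s+2\le m<\binom{s+2}2$ and $q<\binom{s+1}2$. We build two sets of $m$ points in $\R^s$ with independent $\phi(x_l)$. Both start from the vertices of a regular simplex inscribed in the unit sphere.

The only quadratic polynomials that vanish on this sphere are the multiples of $1-\norm x^2$. So $\phi$ spans a space of dimension $\binom{s+2}2-1\ge m$ on the sphere, and we can extend the simplex to a set $X'$ on the sphere. All matrices in $V(X')$ are traceless.

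For the second set, add the origin. Independence is preserved, since $1-\norm x^2$ vanishes at the vertices but not at the origin. Extend to a set $X''$ of $m$ points. The vertices sum to zero, and their outer products sum to a positive multiple of the projection $I_s$ onto $\R^s$. So $I_s\in V(X'')$, and $\norm{P_{V(X'')}e}^2=s/d$.

Choose $X''$ with probability $(q/D)/(s/d)\le(s+1)/(d+1)\le1$, and $X'$ otherwise. Apply a uniformly random orthogonal transformation, and call the resulting space $V$. Then $\dim V=q$ and $\E\norm{P_Ve}^2=q/D$, so \eqref{eq:avg} gives $\E P_V=(q/D)\Id$. Thus $\cL=(D/q)P_V$ has mean $\Id$ and variance factor $D/q$. Lemma~\ref{lem:upper} and Step 2 prove part i).

\emph{Step 4: upper bound in part ii).} Now $q=\binom{s+1}2$ and $s<d$. For $s=1$, the root of \eqref{eq:root} is $1+N^2/(d-1)=d^2(d+3)/4$, and Theorem~\ref{thm:order} applies. Let $s\ge2$. We have
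\begin{equation}\label{eq:qnu}
q(1+\nu)=d(s+1)/2\le D,\qquad\text{so}\qquad N-q\nu\ge q-1>0 .
\end{equation}
The left-hand side of \eqref{eq:root} is increasing and unbounded, and it is less than $N$ at $\Lambda=1$. So there is a unique root $\Lambda>1$. Define $\kappa,\gamma>0$ by the first two identities below; the third is then \eqref{eq:root}:
\begin{equation}\label{eq:ids}
(q-1)\kappa^2=(N-\nu)\Lambda,\qquad \nu+\gamma^2=\nu\Lambda,\qquad (q-1)\kappa+\gamma=N .
\end{equation}
Let $V$ consist of all symmetric matrices on an $s$-dimensional subspace with projection matrix $P$. Put $g=(\sqrt d/s)P=e+g_0$, where $g_0$ is traceless and $\norm{g_0}^2=\nu$. The traceless matrices in $V$ form a subspace $V^0$ of dimension $q-1$, orthogonal to $e$ and $g_0$. Set
\[
\cL A=\kappa P_{V^0}A+\ip gA\Big(e+\frac\gamma\nu g_0\Big).
\]
By Step 1, this operator is realized with $m$ points. Choose the subspace uniformly at random. Then $\E g_0=0$ and $\norm{e+\gamma g_0/\nu}^2=\Lambda$. By \eqref{eq:avg} and \eqref{eq:ids},
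\[
\E\cL=P_e+\frac{(q-1)\kappa+\gamma}NP_0=\Id,\qquad
\E\cL^*\cL=\Lambda P_e+\frac{(q-1)\kappa^2+\nu\Lambda}NP_0=\Lambda\,\Id .
\]
Lemma~\ref{lem:upper} gives the upper bound $\Lambda\sigma^2$. Comparing it with Step 2, we also get $\Lambda\ge D/q$.

\emph{Step 5: lower bound in part ii).} Put $b=\nu/\gamma$ and $\rho=b(\kappa-\gamma)$. By \eqref{eq:ids}, $b+\gamma=b\Lambda$. We claim that $\rho\ge b^2$, that is, $\kappa\ge b\Lambda$. After squaring and using \eqref{eq:ids}, the claim reads $\Lambda(N-q\nu)\ge N-\nu$. This follows from $\Lambda\ge D/q$ and \eqref{eq:qnu}, because
\[
D(N-q\nu)-q(N-\nu)=N\,[D-q(1+\nu)]\ge0 .
\]

Apply Lemma~\ref{lem:dual} with $B=bP_e+P_0$ and $\Sigma=\rho P_e+P_0$. By the claim, $\Sigma-B^2$ is positive semidefinite. So $\cI(V)\le q-1$ whenever $\dim V\le q-1$. If $\cost(V)\le m$ and $\dim V=q$, then \eqref{eq:count} forces $s'=s$, so $V$ has the form used in Step 4. An orthonormal basis of $V^0$, together with $g/\sqrt{\rho+\nu}$, is $\Sigma$-orthonormal. Since $\nu=b\gamma$ and $\rho+\nu=b\kappa$,
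\[
\cI(V)=q-1+\frac{b^2+\nu}{\rho+\nu}=q-1+\frac{b+\gamma}\kappa=\frac{N+b}\kappa .
\]
This is therefore the supremum in \eqref{eq:dual}. As $\tr B=N+b$ and $\tr\Sigma=N+\rho$, the lower bound is $\sigma^2\kappa(N+b)/(N+\rho)$. It equals $\Lambda\sigma^2$, because
\[
\Lambda(N+\rho)=\Lambda(N-\nu)+\kappa b\Lambda=(q-1)\kappa^2+\kappa(b+\gamma)=\kappa(N+b).
\]

\emph{Step 6: large $d$.} Fix $s\ge2$ in part ii). The first term of \eqref{eq:root} gives $\Lambda=O(d^2)$, so the second term is $O(d^{3/2})=o(N)$. Hence $\Lambda\sim D/(q-1)$. Thus, for every fixed $m\ge4$, $D/\Lambda_2(d,m)$ tends to $q-1$ if $m$ is triangular and to $q$ otherwise. From $m-1$ to $m$, this limit is unchanged if $m$ is triangular and increases by one otherwise.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
For the upper bound, average $K$ copies of \eqref{eq:four} with a common stepsize $c$. By \eqref{eq:taylor} and Lemma~\ref{lem:ellipse}, the root mean squared error is at most $L\sqrt{D/K}+CLc$. Let $c\to0$.

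For the lower bound, take $n=2$ in \eqref{eq:hard}. We first show that every $\psi=\sum_{l=1}^3\alpha_l\phi(x_l)$ with $\norm{x_l}\le1$ satisfies
\begin{equation}\label{eq:three}
\norm{\psi^{(2)}}_*\le|\tr\psi^{(2)}|+3|\psi^{(0)}|+2\norm{\psi^{(1)}} .
\end{equation}
After relabeling, and changing the sign of $\psi$ if needed, $\alpha_1,\alpha_2\ge0$. Choose $y$ in the unit ball with $(\alpha_1+\alpha_2)y=\alpha_1x_1+\alpha_2x_2$, and let $w=\alpha_3(x_3-y)=\psi^{(1)}-\psi^{(0)}y$. Then $\psi^{(2)}=M'+M''$, where
\[
M'=\tfrac12\sum_{l=1}^2\alpha_l(x_l-y)(x_l-y)^\top,\qquad
M''=\tfrac12\big(\psi^{(0)}yy^\top+wx_3^\top+yw^\top\big).
\]
Since $M'$ is positive semidefinite, $\norm{M'}_*=\tr M'\le|\tr\psi^{(2)}|+\norm{M''}_*$. Also $\norm{M''}_*\le\frac32|\psi^{(0)}|+\norm{\psi^{(1)}}$. This proves \eqref{eq:three}.

By scaling, let $\sigma=1$. For $0<\eta<1$, take
\[
\delta=\lambda,\qquad \Gamma_0=\frac{\lambda^2}d,\qquad \Gamma_1=\frac{\lambda^2}dI,\qquad \Gamma_2=(1-\eta)P_e+\frac\eta D\Id,
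\]
with $e=I/\sqrt d$ as before. Then $\tr\Gamma_2=1$ and $\delta^2+\tr\Gamma\le4\lambda^2$. By \eqref{eq:L}, we may take $C_0=2C(2,2)$.

For a three-point family, Bessel's inequality in the $\Gamma$-inner product gives
\[
\sum_a(\tr\psi_a^{(2)})^2=d\sum_a\ip e{\psi_a^{(2)}}^2\le d\,\ip e{\Gamma_2^{-1}e}\le\frac d{1-\eta}.
\]
The family has at most three members. By Cauchy--Schwarz, each satisfies $3|\psi_a^{(0)}|+2\norm{\psi_a^{(1)}}\le\sqrt{13d}/\lambda$. Since $\sqrt{39}<7$, \eqref{eq:three} and the triangle inequality give
\[
\sum_a\norm{\psi_a^{(2)}}_*^2\le d\,\big[(1-\eta)^{-1/2}+7/\lambda\big]^2 .
\]

Take $B=S^{-1}$, so that $\tr B=d\Lline$. By the spectral theorem and Lemma~\ref{lem:line}, $\norm{BM}^2\le\tr B\cdot\norm M_*^2$ for all $M\in\Sy_2$. Therefore
\[
\frac{\cI_\Gamma}{(\tr B)^2}\le\frac{[(1-\eta)^{-1/2}+7/\lambda]^2}{\Lline}.
\]
The largest eigenvalue of $B$ has multiplicity $D-1$, and $D\ge3$. So
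\[
\frac{\pi^2D\tr(B^2)}{(\tr B)^2}\le\frac{\pi^2D}{D-1}<15 .
\]
Insert both estimates in Lemma~\ref{lem:info}, and let $\eta\to0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:compare}]
Both operators have mean $\Id$: the first by Stein's identity, the second because $\E\Delta\Delta^\top=\E\tilde\Delta\tilde\Delta^\top=I$. Let $\norm A=1$.

For the Stein stencil, the length and direction of $u$ are independent. With $R=\norm u^2$,
\[
\E\norm{\cL^{\mathrm{Stein}}A}^2=\tfrac14\E[R^2(R^2-2R+d)]\,\ip A{SA}
=\tfrac14d(d+2)(d^2+9d+16)\,\ip A{SA}.
\]
The maximum of $\ip A{SA}$ is $\mu_1=1/d$.

For \textsc{2SPSA},
\[
\norm{\cL^{\mathrm{2SPSA}}A}^2=\tfrac12(\Delta^\top A\tilde\Delta)^2\Big(d^2+d+\sum_{i\ne j}\Delta_i\Delta_j\tilde\Delta_i\tilde\Delta_j\Big).
\]
We have $\E(\Delta^\top A\tilde\Delta)^2=1$ and, for $i\ne j$,
$\E[(\Delta^\top A\tilde\Delta)^2\Delta_i\Delta_j\tilde\Delta_i\tilde\Delta_j]=2(A_{ii}A_{jj}+A_{ij}^2)$.
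With $a=\sum_iA_{ii}^2\le1$, this gives
\[
\E\norm{\cL^{\mathrm{2SPSA}}A}^2=\tfrac12(d^2+d)+(\tr A)^2+1-2a\le\tfrac12(d^2+d)+1+(d-2)a\le\tfrac12(d^2+3d-2).
\]
Equality holds at $A=I/\sqrt d$.
\end{proof}

\end{document}
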